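\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Nonparametric State Heterogeneity Analysis of Markov Volatility\\ Using Polylogarithmically Many Intraday Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An economic state may forecast volatility because it changes the volatility dynamics, or only because it reveals the latent volatility level. We separate the two without a parametric model. The spot variance is a one-factor Markov jump diffusion with bounded jump intensity and unknown measurable coefficients of linear growth. The state may depend on the unobserved past, and prices carry i.i.d.\ noise with finite moments. We show that when the estimated volatility paths of two independent days with the same dynamics cross repeatedly, the days become exchangeable, up to an error exponentially small in the number of crossings. For an absolutely regular sequence of $N$ days, this gives a test of state homogeneity with a finite-sample size bound. For regular nondegenerate diffusions with both states well represented, $(\log N)^{8+\eta}$ prices per day make the test consistent against every fixed change in the drift or volatility of volatility. It also detects one-signed drift changes of any order larger than $N^{-1/2}$, which is optimal even if volatility is observed. A repeated matching procedure attains root-$N$ accuracy up to logarithms for several noisily measured, nondegenerate factors, under arbitrary dependence across days.
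\end{abstract}

\section{Introduction}

Financial volatility is higher after market losses, heavy trading and spells of illiquidity. Regime-switching and threshold GARCH models describe such patterns by letting their coefficients depend on a state (Glosten et al., 1993; Hamilton and Susmel, 1994). Building on Kim and Wang (2016), Chun and Kim (2021) brought high-frequency data to this problem. They embedded a regime-switching GARCH model in an It\^o process, the SG-It\^o model, and tested equality of its coefficients across states using realized volatility. They hypothesized that volatility dynamics are state heterogeneous and that intraday data help to show it.

A state can, however, forecast volatility without affecting its dynamics. Volume, spreads and large losses all carry information about the current volatility level, which is latent and persistent. A parametric test excludes this explanation only by trusting its formula for that level. The underlying question is whether two days \emph{at the same latent volatility} evolve differently because their states differ.

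The natural nonparametric approach is to control for an estimate of spot volatility. The estimation error then leaves a bias which does not average out over days. The usual remedy is to let the number $M$ of intraday prices grow like a power of the number $N$ of days. Chun and Kim (2021) assume $N^2/M\to0$. Polynomial rate conditions, together with smoothness assumptions, also appear in the conditional independence tests of Corradi et al.\ (2012) and in nonparametric estimation of volatility dynamics (Kanaya and Kristensen, 2016; Bandi and Ren\`o, 2018). Volatility change-point tests (Bibinger et al., 2017; Mohr and Neumeyer, 2019) concern breaks in time rather than endogenous states. In statistics, unrestricted conditional independence is untestable (Shah and Peters, 2020). Tests that exploit further structure, such as those of Christgau et al.\ (2023) and the paired swap test of Hore et al.\ (2025), observe the conditioning variable. Proxy methods allow it to be latent, but need completeness conditions and the solution of an inverse problem (Miao et al., 2018).

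We show that the randomness of volatility itself can remove the bias. Suppose that the spot variance is a one-dimensional strong Markov process. When the variance paths of two independent days meet, their continuations are exchangeable under state homogeneity. This is the reflection argument of Karlin and McGregor (1959), used in finance by Hobson (1998) and A\"it-Sahalia (2002). It does not yet give a test. A meeting is seen in noisy prices only after one path has visibly overtaken the other, and by then the symmetry is lost. Our key result is that the symmetry can be restored. We count each visible reversal with probability one half and stop at the $k$th counted reversal. At that time the two \emph{latent} variances are exchangeable up to an error of order $3^{-k}$, whatever their starting values (Theorem~\ref{thm:random}).

The resulting test estimates no coefficient, propensity score or noise distribution. Its size is controlled under growth bounds on the coefficients, bounded jump intensity, i.i.d.\ noise with finite moments, and absolute regularity across days (Theorem~\ref{thm:size}). For the power results we assume regular nondegenerate diffusions and enough days in each state. Then $M\ge(\log N)^{8+\eta}$, for any $\eta>0$, gives consistency against all fixed changes in the variance dynamics, and the optimal rate $N^{-1/2}$ against one-signed changes in drift (Theorems~\ref{thm:cons} and~\ref{thm:rate}). In this sense, polylogarithmically many noisy prices are as good as the volatility path. Our class contains the Heston (1993) model and the GARCH diffusion of Nelson (1990). It does not contain the SG-It\^o process, whose spot variance remembers its opening value throughout the day.

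Section~\ref{sec:model} presents the model and the limits of daily data. Section~\ref{sec:match} constructs the crossing time and establishes the exchangeability. Section~\ref{sec:test} develops the test. Section~\ref{sec:multi} treats several factors, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{State heterogeneous Markov volatility model}\label{sec:model}

\subsection{State heterogeneity in continuous-time volatility processes}

Each day has its own clock $t\in[0,1]$. On day $n$, let $X_{n,t}$ be the log return since the open, $V_{n,t}\ge0$ the spot variance, and $s_n\in\{0,1\}$ the observed state. In state $i$,
\begin{equation}\label{eq:sde}
\begin{split}
dX_t&=\mu_i(t,V_t)\,dt+\sqrt{V_t}\,dB_t+d\Lambda^X_t,\\
dV_t&=b_i(t,V_t)\,dt+a_i(t,V_t)\,dW_t+d\Lambda^V_t,\qquad d\langle B,W\rangle_t=r_i(t,V_t)\,dt,
\end{split}
\end{equation}
where $B$ and $W$ are Brownian motions and $(\Lambda^X,\Lambda^V)$ is piecewise constant. Let $P^i_{t,v}$ be the law of $(V_u,X_u-X_t)_{u\ge t}$ for a c\`adl\`ag weak solution with $V_t=v$. We take each family $P^i=\{P^i_{t,v}\}$ to be measurable and strong Markov: at a stopping time $\zeta$ of the usual augmented filtration, the continuation has conditional law $P^i_{\zeta,V_\zeta}$.

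\begin{definition}\label{def:model}
The days follow a state heterogeneous Markov volatility model if, for some filtration $(\G_n)$, the path of day $n$ is $\G_n$-measurable, $(s_n,V_{n,0})$ is $\G_{n-1}$-measurable, and the path of day $n$ has conditional law $P^{s_n}_{0,V_{n,0}}$ given $\G_{n-1}$. The model is state homogeneous if $P^0=P^1$.
\end{definition}

The filtration need not be observed. Thus the state may depend on the latent variance, on earlier returns or on outside variables. The variance may be continuous from one day to the next, or may change overnight in any way.

\begin{assumption}\label{ass:coef}
The coefficients are measurable, $\mu_i(t,v)^2+|b_i(t,v)|+|a_i(t,v)|\le C_0(1+v)$, and jumps occur with intensity at most $C_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:coef} allows intraday seasonality, leverage, degenerate coefficients and arbitrary jump sizes. The substantive restriction is the Markov property. Some restriction of this kind is unavoidable: if an arbitrary unmeasured factor were allowed, we could take it to be $s_n$, and every model would be state homogeneous. Further measured factors are allowed in Section~\ref{sec:multi}.
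\end{remark}

\subsection{Integrated volatility does not identify state heterogeneity}

Realized volatility methods reduce day $n$ to its return and an estimate of $IV_n=\int_0^1V_{n,t}\,dt$.

\begin{proposition}\label{prop:daily}
Consider a model satisfying Assumption~\ref{ass:coef} in which $\mu_0=\mu_1$ is constant, the price has no jumps, and, given $\G_{n-1}$, the Brownian motion $B$ of day $n$ is independent of the variance path. Some state homogeneous model satisfying Assumption~\ref{ass:coef} gives the same law to the whole sequence $(s_n,X_{n,1},IV_n)_{n\ge1}$.
\end{proposition}

Against such an alternative, no test based on these daily variables has power above its size over the state homogeneous models, for any $N$. We must use the evolution of volatility within the day.

\section{Matching procedure}\label{sec:match}

\subsection{Model setup}

On day $n$ we observe $Y_{n,m}=X_{n,m/M}+e_{n,m}$ for $m=1,\dots,M$. To avoid rounding, let $M=J^4$ with $J$ even.

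\begin{assumption}\label{ass:noise}
The noise variables of day $n$ are $\G_n$-measurable, i.i.d., and independent of the $\sigma$-field generated by $\G_{n-1}$ and the path of day $n$. Their law is fixed, with mean zero, variance $\sigma_e^2$ and finite moments of all orders.
\end{assumption}

We use a simple form of pre-averaging (Jacod et al., 2009), and omit the day index. Let $t_j=j/J$ and call $(t_{j-1},t_j]$ block $j$. Split its $J^3$ prices into $J$ consecutive groups of $J^2$. In group $l$, let $\bar Y_{j,l}$ be the mean of the second half of the prices minus the mean of the first half. Define
\[
c_J=\frac1M\sum_{m=1}^{J^2-1}\Big(\frac{2\min(m,J^2-m)}{J^2}\Big)^2,\qquad
\widehat V_j=\frac1{Jc_J}\sum_{l=1}^J\bar Y_{j,l}^2,\qquad
R_j=\frac{\widehat V_j}{1+\widehat V_j}.
\]
Then $c_J\sim1/(3J^2)$, and $R_j$ estimates $g_J(V_t)$ on block $j$, where
\[
g_J(v)=\frac{v+\lambda_J}{1+v+\lambda_J},\qquad \lambda_J=\frac{4\sigma_e^2}{J^2c_J}\longrightarrow12\sigma_e^2 .
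\]
The function $g_J$ is strictly increasing and is the same on all days, so no bias correction is needed. We write $g_\infty$ for its uniform limit.

Fix $\gamma\in(0,1/2)$ and set $\eps=J^{-\gamma}$. Call block $j$ \emph{accurate} if $V$ has no jump in it and $|R_j-g_J(V_t)|\le\eps/2$ for all $t\in[t_{j-1},t_j]$. Including the noise in the probability, put
\[
p_J=J\sup_{i,j,v}P^i_{t_{j-1},v}(\text{block $j$ is not accurate}).
\]

\begin{proposition}\label{prop:acc}
Under Assumptions~\ref{ass:coef} and~\ref{ass:noise}, $p_J$ is bounded by a constant depending only on $C_0$, $\gamma$ and the noise law. If there are no jumps, then $p_J\to0$ as $J\to\infty$, uniformly over the coefficients.
\end{proposition}

\subsection{Randomization by crossings}

Take two days, mark the second with a prime, and let $D_j=R_j-R'_j$.

\begin{definition}\label{def:tau}
Fix $u_1\in[0,1)$ and an integer $k\ge1$. Block $j$ is marked if $t_{j-1}\ge u_1$ and $|D_j|>\eps$. A reversal occurs at a marked block if the sign of $D_j$ differs from its sign at the preceding marked block. Each reversal is counted with probability $1/2$, using independent coins. If the $k$th counted reversal occurs at block $j$, set
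\[
\tau=t_j,\qquad \Xi=(V_{t_j},R_j),\qquad \Xi'=(V'_{t_j},R'_j),\qquad \bar R=(R_j+R'_j)/2 .
\]
If fewer than $k$ reversals are counted, set $\tau=\infty$.
\end{definition}

\begin{theorem}\label{thm:random}
Let the two days be independent, with laws $P^i_{0,v}$ and $P^i_{0,v'}$ from the same family and with noise as in Assumption~\ref{ass:noise}. For all $v,v'\ge0$ and every measurable $\psi$ with $|\psi|\le1$ and $\psi(t,x,y)=-\psi(t,y,x)$,
\[
\big|E[\psi(\tau,\Xi,\Xi');\ \tau<\infty]\big|\le3^{-k}e^{12p_J}.
\]
\end{theorem}

Theorem~\ref{thm:random} says that, at time $\tau$, the labels of the two days are almost randomly assigned to the two latent variances. Their futures can therefore be compared as in a paired experiment. The measurement error does not appear as an additive bias. It only limits how many reversals can be seen, and Lemma~\ref{lem:cross} below shows that nondegenerate diffusions supply $k$ of them with probability bounded away from zero when $k\eps\to0$.

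\begin{remark}
The coins are essential. If every reversal were counted, the first observed ordering and the parity of $k$ would determine which day is higher at time $\tau$.
\end{remark}

\section{Testing state heterogeneity}\label{sec:test}

We test the hypothesis $P^0=P^1$. From now on, $k=\lceil2\log N\rceil$ and $N\ge3$.

A \emph{design} consists of rational times $0<u_1<u_2<u_3\le1$, an open interval $\K$ with rational endpoints, and one of the functions $f(x)=x$ and $f(x)=x^2$. For two days, let $j_*=\lceil Ju_3\rceil$ and
\begin{equation}\label{eq:T}
T=Z\,\{f(R_{j_*})-f(R'_{j_*})\},\qquad Z=\one\{\tau\le u_2,\ \bar R\in\K\}.
\end{equation}
We set $T=0$ if $u_3-u_2<1/J$. Enumerate the designs, beginning with $(u_1,u_2,u_3)=(1/4,1/2,1)$, $\K=(-1,2)$ and $f(x)=x$. This first design compares the closing volatilities of two days whose paths crossed repeatedly before midday.

Let $n_0=\lfloor N/3\rfloor$, and pair day $n\le n_0$ with day $n'=N-n_0+n$. Writing $T_l(n,n')$ for \eqref{eq:T} under the $l$th design, put
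\[
S_l=\sum_{n=1}^{n_0}(s_n-s_{n'})\,T_l(n,n'),\qquad x_l=\sqrt{2n_0\log(2^{l+1}/\alpha)} .
\]
The \emph{crossing test} at level $\alpha\in(0,1)$ rejects if $|S_l|>x_l$ for some $l$. Since $|S_l|\le n_0$, only finitely many designs have to be examined.

Let $\beta_N$ be the total variation distance between the joint law of the first $n_0$ and last $n_0$ days and the product of their two laws. Here a day comprises its state, paths and noise. If the sequence of days is absolutely regular, then $\beta_N\to0$. No mixing rate or stationarity is needed.

\begin{theorem}\label{thm:size}
Under Assumptions~\ref{ass:coef} and~\ref{ass:noise} and state homogeneity, for all $N$ and $M$,
\[
P(\text{the crossing test rejects})\le\alpha e^{C/N}+\beta_N,
\]
where $C$ depends only on $C_0$, $\gamma$ and the noise law.
\end{theorem}

To study power, we need paths that cross and pairs whose states differ. The model may now depend on $N$.

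\begin{assumption}\label{ass:power}~
\begin{itemize}
\item[(a)] There are no jumps, and a variance started at a positive value stays positive. On $[0,1]\times(0,\infty)$, the functions $a_i$ and $b_i$ are continuous and $a_i>0$. Uniformly in $t$, $b_i$ is $C_0$-Lipschitz and $a_i$ is locally Lipschitz in $v$.
\item[(b)] The variables $\log V_{n,0}$ are tight, uniformly in $n$ and $N$, and $\beta_N\to0$.
\item[(c)] For some $c_0>0$ and compact interval $I\subset(0,\infty)$, with probability tending to one, at least $c_0N$ pairs have $s_n\ne s_{n'}$ and $V_{n,0},V_{n',0}\in I$.
\item[(d)] $M^{\gamma/4}/\log N\to\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (a) holds for the GARCH diffusion and for the Heston model under the Feller condition. Part (c) does not require the opening variances of the two states to overlap. For example, the state may be the indicator that the latent opening variance exceeds a threshold. Part (d) is the condition $k\eps\to0$. It holds if $M\ge(\log N)^{8+\eta}$ and $\gamma>4/(8+\eta)$.
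\end{remark}

\begin{theorem}\label{thm:cons}
Suppose that Assumptions~\ref{ass:coef}--\ref{ass:power} hold and that $P^0$ and $P^1$ do not depend on $N$. If $(a_0,b_0)\ne(a_1,b_1)$ at some point of $[0,1]\times(0,\infty)$, the crossing test rejects with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{ass:coef}--\ref{ass:power} hold. Let $\mu$, $a$ and $r$ be common to both states, with $\sup|r|<1$, and let $b_1$ be the only coefficient that depends on $N$. Suppose that, for some $\rho_N>0$,
\begin{equation}\label{eq:local}
(b_1-b_0)(t,v)\ge\rho_N\min(v,1),\qquad
\max_{n\le N}E\Big[s_n\int_0^1\Big(\frac{b_1-b_0}{a}\Big)^2(t,V_{n,t})\,dt\Big]\le C_0\rho_N^2 .
\end{equation}
\begin{itemize}
\item[(a)] If $\sqrt N\rho_N\to\infty$, the crossing test rejects with probability tending to one.
\item[(b)] If $\sqrt N\rho_N\to0$, there are state homogeneous models satisfying Assumptions~\ref{ass:coef} and~\ref{ass:noise}, with $\beta_N\to0$, whose total variation distance from the given models tends to zero. This holds for the joint law of the states, the noise, and the entire price and variance paths of all $N$ days.
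\end{itemize}
\end{theorem}

Thus the crossing test has the same detection rate as a statistician who knows the baseline coefficients and observes volatility continuously. It detects effects of nearly $N^{-1/2}$ while resolving the confounding variable only to a negative power of $\log N$.

\begin{remark}
The null hypothesis covers all of \eqref{eq:sde}, including the price drift and leverage, and the noise law is assumed to be the same in both states. Theorem~\ref{thm:size} does not protect against a state that changes only the microstructure noise.
\end{remark}

\section{Several volatility factors}\label{sec:multi}

In two or more dimensions, independent paths generally do not meet. We show that geometric removal of the bias survives if nearby factor values have similar transition laws. This section does not use Assumptions~\ref{ass:coef}--\ref{ass:power} and places no restriction on dependence across days.

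Fix $k=\lceil2\log N\rceil$ times of the day. At the $l$th time, let $F_{n,l}\in\mathbb R^d$ be the latent factor and $R_{n,l}\in\mathbb R^d$ its measurement. Let $O_n\in[0,1]$ be an outcome observed later in the day. These variables are $\G_n$-measurable, and $s_n$ is $\G_{n-1}$-measurable. For a tolerance $\eps>0$, divide a cube $\mathcal Q$ into $L$ cells of diameter at most $\eps$, and let $\mathcal Q^\eps$ be its closed $\eps$-neighborhood. For a signed measure, write $\|\nu\|=\sup_{|h|\le1}|\nu(h)|$.

\begin{assumption}\label{ass:multi}~
\begin{itemize}
\item[(a)] Given $\G_{n-1}$ and $(F_{n,j},R_{n,j})_{j\le l}$, the pair $(F_{n,l+1},R_{n,l+1})$ has law $\Pi_l^{s_n}(F_{n,l},\cdot)$ for $l<k$. For $l=k$, the conditional mean of $O_n$ is $H_{s_n}(F_{n,k})$, where $0\le H_i\le1$.
\item[(b)] $P(R_{n,l}\in\mathcal Q,\ |R_{n,l}-F_{n,l}|>\eps\mid\G_{n-1})\le1/N$ for all $n$ and $l$.
\item[(c)] For some $\theta\le1/4$, all $l<k$, and all $x,y\in\mathcal Q^\eps$ with $|x-y|\le2\eps$,
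\[
\|\Pi^0_l(x,\cdot)-\Pi^0_l(y,\cdot)\|\le\theta,\qquad |H_0(x)-H_0(y)|\le\theta .
\]
\end{itemize}
\end{assumption}

Give every day weight one. In round $l=1,\dots,k$, first set the weight of each day with $R_{n,l}\notin\mathcal Q$ to zero. Then \emph{balance} each cell: among the days with $R_{n,l}$ in that cell, scale down the weights of the heavier state until both states have the same total weight. With final weights $w_n$, put
\[
\widehat A=\frac1N\sum_{n=1}^N(2s_n-1)w_nO_n,\qquad \widehat w=\frac1N\sum_{n=1}^Ns_nw_n .
\]
One round is a form of coarsened exact matching (Iacus et al., 2012). Alternating a coarse correction with smoothing is the principle behind two-grid solvers and continuous data assimilation (Azouani et al., 2014).

\begin{theorem}\label{thm:multi}
Under Assumption~\ref{ass:multi}, let
\[
\eta_N=\sqrt{\frac{kL\log N}{N}},\qquad \kappa=\max_{l<k}\sup_{x\in\mathcal Q^\eps}\|\Pi^1_l(x,\cdot)-\Pi^0_l(x,\cdot)\| .
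\]
For an absolute constant $C$, the following hold with probability at least $1-1/N$.
\begin{itemize}
\item[(a)] If $\Pi^1_l=\Pi^0_l$ for all $l$ and $H_1=H_0$, then $|\widehat A|\le C\eta_N$.
\item[(b)] If $H_1-H_0\ge\rho\ge0$ on $\mathcal Q^\eps$, then $\widehat A\ge\rho\widehat w-4\theta\kappa-C\eta_N$.
\item[(c)] Balancing in rounds $2,\dots,k$ removes total weight at most $N(4\theta+2k\kappa+Ck\eta_N)$.
\end{itemize}
\end{theorem}

Rejecting when $|\widehat A|>C\eta_N$ therefore has size at most $1/N$. It detects effects $\rho\gg\eta_N$ when $\widehat w$ stays away from zero and $\theta\kappa=o(\rho)$. Again, the measurement error does not appear as an additive bias.

\begin{remark}
Let the factor be a strong Markov diffusion with bounded measurable coefficients and a uniformly elliptic diffusion matrix. By the estimate of Krylov and Safonov (1979), its laws after a time $h\le1$ from $x$ and from $y$ differ in norm by at most $C(|x-y|/\sqrt h)^c$, for some $C,c>0$. Suppose that the matching times are $2h$ apart, and that each measurement, like the outcome, depends on the past only through the factor at time $h$ after the preceding matching time. With $h=(\log N)^{-3}$ and $\eps=(\log N)^{-2}$, Assumption~\ref{ass:multi}(c) then holds with $\theta\to0$. So measurements that satisfy Assumption~\ref{ass:multi}(b) at accuracy $(\log N)^{-2}$ give $\eta_N=O(N^{-1/2}(\log N)^{d+1})$.
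\end{remark}

\section{Conclusions}\label{sec:concl}

For one-factor Markov volatility, a state that changes the dynamics can be distinguished nonparametrically from a state that merely reveals the volatility level. Daily returns and integrated volatilities cannot do this in general. Under our regularity conditions, polylogarithmically many noisy intraday prices can, and they attain the parametric rate against one-signed drift changes. The reason is that repeated comparisons within the day reduce latent confounding geometrically.

The results are theoretical. We have not optimized the constants or studied performance on market data. We also do not know whether the exponent $8$ can be lowered, or whether a fixed number of intraday prices could suffice.

\appendix
\section{Appendix}

Throughout, $C$ and $c$ are positive constants that may change from line to line.

\subsection{Proof of Proposition \ref{prop:daily}}

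Given $\G_{n-1}$ and $IV_n$, the return $X_{n,1}$ is $N(\mu,IV_n)$. Take independent standard Brownian bridges $B^\circ_n$ and fresh noise, and define
\[
\widetilde V_{n,t}=IV_n,\qquad \widetilde X_{n,t}=tX_{n,1}+\sqrt{IV_n}\,B^\circ_{n,t}.
\]
Let $\widetilde\G_{n-1}$ be generated by $(s_l,IV_l)_{l\le n}$ and by the new paths and noise of the days before $n$. Given $\widetilde\G_{n-1}$, the process $\widetilde X_n$ is a Brownian motion with drift $\mu$ and variance $\widetilde V_{n,0}$. This is a state homogeneous model with $a=b=0$, and it has the same states, daily returns and integrated volatilities. Each new day is a function of the old day and independent randomness, so $\beta_N$ does not increase. \qed

\subsection{Proof of Proposition \ref{prop:acc}}

Start at $(t_{j-1},v)$. A jump occurs in block $j$ with probability at most $C_0/J$. Freeze $V$ just before the first jump, and define $X$ by \eqref{eq:sde} with this variance and without jumps. Nothing changes on the event of no jump, so we work with the modified processes.

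Fix $q\ge2$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq:osc}
\Big\|\sup_{t_{j-1}\le t\le t_j}|V_t-v|\Big\|_q\le C(1+v)J^{-1/2}.
\end{equation}
We have $\bar Y_{j,l}=\int\phi_l\,dX+\bar e_l$. Here $\phi_l$ is deterministic, takes values in $[0,1]$, is supported on the time span of group $l$, and satisfies $\int\phi_l^2dt=c_J$. Also $E\bar e_l^2=\lambda_Jc_J$ and $\|\bar e_l\|_{2q}\le C/J$.

Put $G_l=\int\phi_l\sqrt V\,dB+\bar e_l$. Then $\|G_l\|_{2q}\le C\sqrt{1+v}/J$ and $\|\int\phi_l\mu_i\,dt\|_{2q}\le C\sqrt{1+v}/J^2$. Hence
\[
\|\bar Y_{j,l}^2-G_l^2\|_q\le C(1+v)c_J/J .
\]
The variables $G_l^2-\int\phi_l^2V\,dt-\lambda_Jc_J$, $l=1,\dots,J$, are martingale differences with $L_q$ norm at most $C(1+v)c_J$. Burkholder's inequality and \eqref{eq:osc} now yield
\[
\|\widehat V_j-v-\lambda_J\|_q\le C(1+v)J^{-1/2}.
\]
For $x\ge0$ and $y=v+\lambda_J$, we have $|x/(1+x)-y/(1+y)|\le|x-y|/(1+v)$. So $\sup_t|R_j-g_J(V_t)|$ has $L_q$ norm at most $CJ^{-1/2}$, uniformly in $v$. By Markov's inequality,
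\[
p_J\le C_0+CJ^{1-q(1/2-\gamma)},
\]
and the term $C_0$ is absent without jumps. Choose $q$ with $q(1/2-\gamma)>1$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

Let $\omega$ denote the paths and noise of the two days. The coins are kept separate.

\medskip\noindent\emph{Step 1: switching maps.}
Let $\zeta_j$ be the first $t\in[t_{j-1},t_j)$ with $V_t=V'_t$. By right continuity, a first such time exists if any does. If there is none, put $\Phi_j\omega=\omega$. Otherwise, let $\Phi_j$ exchange between the two days the variance paths and price increments after $\zeta_j$, and the noise variables of blocks $j+1,\dots,J$.

When the path of either day is held fixed, $\zeta_j$ is a stopping time for the other. Applying the strong Markov property to each day in turn shows that, given both paths up to $\zeta_j$, the continuations are independent with the common law $P^i_{\zeta_j,V_{\zeta_j}}$. The noise is i.i.d.\ and independent of the paths. Therefore $\Phi_j$ preserves the law of $\omega$.

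The maps leave the set $\{t:V_t=V_t'\}$ unchanged, so they are commuting involutions. Each $R_l$ depends only on the price increments and noise within block $l$. Consequently, if $\zeta_j$ exists, then $\Phi_j$ fixes $(V_{t_l},R_l)$ and $(V'_{t_l},R'_l)$ for $l<j$, and exchanges them for $l>j$. In particular, $\Phi_j$ preserves $|D_l|$ for every $l\ne j$.

\medskip\noindent\emph{Step 2: random switching.}
Call block $j$ \emph{free} if $\zeta_j$ exists and block $j$ is unmarked in both $\omega$ and $\Phi_j\omega$. By Step 1, the set $\mathcal F(\omega)$ of free blocks is invariant under all the maps. Take independent fair bits $\xi_j$ and put
\[
\omega^*=\Big(\prod_{j\in\mathcal F(\omega)}\Phi_j^{\xi_j}\Big)\omega .
\]
On each invariant event $\{\mathcal F=\mathcal F_0\}$, and for fixed bits, this is a measure-preserving map. So $\omega^*$ has the same law as $\omega$. It also has the same marked blocks, say $j_0<j_1<\dots<j_m$. If $m<k$ or no block is marked, then $\tau=\infty$ and there is no contribution.

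Condition on $\omega$. For $l\ge1$, let gap $l$ consist of the blocks strictly between $j_{l-1}$ and $j_l$, and let gap $0$ consist of the blocks before $j_0$. Let $\chi_l$ be the product of $(-1)^{\xi_j}$ over the free blocks in gap $l$. Call a gap $l\ge1$ \emph{open} if it contains a free block. Call it \emph{false} if it is not open and $\omega$ has a reversal at $j_l$. Let $Q$ be the number of false gaps.

The signs $\chi_l$ are independent. For $l\ge1$, they are uniform at open gaps and equal to one at other gaps. In passing from $\omega$ to $\omega^*$, the two days are exchanged at block $j_l$ according to whether $\chi_0\cdots\chi_l=-1$. Thus $\omega^*$ has a reversal at $j_l$ exactly when $\chi_lD_{j_{l-1}}(\omega)D_{j_l}(\omega)<0$.

\medskip\noindent\emph{Step 3: cancellation.}
Let $y_l$ indicate a counted reversal of $\omega^*$ at $j_l$. Given $\omega$, the pairs $(\chi_l,y_l)$ are independent of each other and of $\chi_0$. Put $\pi_l(y)=|E[\chi_l\one\{y_l=y\}\mid\omega]|$.

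At an open gap, $y_l=1$ requires one particular value of $\chi_l$ and a successful coin, so $\pi_l(1)=1/4$. Since $E[\chi_l\mid\omega]=0$, also $\pi_l(0)=1/4$. Altogether,
\begin{equation}\label{eq:weights}
(\pi_l(0),\,3\pi_l(1))=
\begin{cases}
(1/4,\,3/4)&\text{at an open gap},\\
2\cdot(1/4,\,3/4)&\text{at a false gap},\\
(1,\,0)&\text{at any other gap}.
\end{cases}
\end{equation}
Let $\mathcal W$ be the set of binary words $(z_1,\dots,z_l)$, $l\le m$, which contain exactly $k$ ones and end in a one. We have $\tau(\omega^*)=t_{j_l}$ exactly when $(y_1,\dots,y_l)\in\mathcal W$. In that case, by antisymmetry, $\psi(\tau,\Xi,\Xi')(\omega^*)$ equals $\chi_0\cdots\chi_l$ times a number in $[-1,1]$ determined by $\omega$ and $l$. Hence
\[
\big|E[\psi(\tau,\Xi,\Xi')(\omega^*);\ \tau(\omega^*)<\infty\mid\omega]\big|
\le\sum_{z\in\mathcal W}\prod_l\pi_l(z_l)
=3^{-k}\sum_{z\in\mathcal W}\prod_l3^{z_l}\pi_l(z_l)\le3^{-k}2^Q .
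\]
For the last inequality, remove the factors $2$ in \eqref{eq:weights}. The remaining weights define a product probability measure. The words in $\mathcal W$ describe disjoint events, because none is a prefix of another.

\medskip\noindent\emph{Step 4: false gaps are rare.}
Call block $j$ \emph{bad} if it is inaccurate for either day in $\omega$ or in $\Phi_j\omega$. We claim that if gap $l$ is false, then one of the blocks $j_{l-1},\dots,j_l$ is bad.

Suppose not. Then $\Delta_t=g_J(V_t)-g_J(V'_t)$ is continuous over these blocks, and $|\Delta_t-D_j|\le\eps$ on the closure of each block $j$ among them. So $\Delta$ has opposite strict signs on the closures of blocks $j_{l-1}$ and $j_l$. It therefore vanishes in $[t_{j-1},t_j)$ for some $j_{l-1}<j<j_l$. This meeting occurs in both $\omega$ and $\Phi_j\omega$, and accuracy gives $|D_j|\le\eps$ in both. Thus block $j$ is free, which is a contradiction.

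Each block lies in at most two of the ranges $j_{l-1},\dots,j_l$. So $Q\le2N_b$, where $N_b$ is the number of bad blocks. Whether block $j$ is bad is determined by the paths and noise up to $t_j$. The map $\Phi_j$ fixes the history up to $t_{j-1}$ and preserves the law. Given that history, block $j$ is therefore bad with probability at most $4p_J/J$. Iterated conditioning gives
\[
E2^Q\le E4^{N_b}\le(1+12p_J/J)^J\le e^{12p_J}.
\]
Together with Step 3, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:size}}

At a cost of $\beta_N$, replace the joint law of the two stretches of days by the product law. Condition on the earlier pairs and their coins, and on $(s_n,V_{n,0},s_{n'},V_{n',0})$. By Definition~\ref{def:model} and the tower property within each stretch, days $n$ and $n'$ are then independent, with laws $P^{s_n}_{0,V_{n,0}}$ and $P^{s_{n'}}_{0,V_{n',0}}$.

Fix a design with $u_3-u_2\ge1/J$, so that block $j_*$ starts no earlier than $u_2$. Under state homogeneity, the Markov property at the grid time $\tau$ shows that the conditional mean of $T$ is $E[\psi(\tau,\Xi,\Xi');\tau<\infty]$, where
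\[
\psi(t,(v,x),(v',x'))=\one\{t\le u_2,\ (x+x')/2\in\K\}\,\{E_{t,v}f(R_{j_*})-E_{t,v'}f(R_{j_*})\}.
\]
By Theorem~\ref{thm:random} and Proposition~\ref{prop:acc}, its absolute value is at most
\[
\delta:=3^{-k}e^{12p_J}\le CN^{-2}.
\]
The terms of $S_l$ lie in $[-1,1]$. Hoeffding's lemma therefore gives $Ee^{\pm zS_l}\le\exp\{n_0(z\delta+z^2/2)\}$ for $z>0$. Taking $z=x_l/n_0$, we get
\[
P(|S_l|>x_l)\le\alpha2^{-l}e^{x_l\delta}.
\]
Only designs with $x_l<n_0$ can reject. Summing over them gives $\alpha e^{n_0\delta}\le\alpha e^{C/N}$. \qed

\subsection{Proofs of Theorems \ref{thm:cons} and \ref{thm:rate}}

We use two standard results, localized to compact subsets of $(0,\infty)$.
\begin{itemize}
\item \emph{Comparison} (Karatzas and Shreve, 1991, Proposition 5.2.18). Scalar diffusions with the same Brownian motion, the same Lipschitz diffusion coefficient, ordered Lipschitz drifts and ordered starting values remain ordered.
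\item \emph{Support} (Bass, 1998, Theorem I.8.5). Consider an It\^o process with bounded drift and with diffusion coefficient bounded above and away from zero. It stays in a given tube around a continuous curve from its starting point with probability at least $c>0$. The constant depends only on the bounds, the time horizon, the width of the tube and the modulus of continuity of the curve.
\end{itemize}

Fix a design. Let $P_{ii'}$ and $E_{ii'}$ refer to two independent days in states $i$ and $i'$, opening at $v$ and $v'$. The next two lemmas hold under the hypotheses of either theorem. Their bounds depend on $b_1$ only through $C_0$. By Proposition~\ref{prop:acc}, all blocks of both days are accurate except with probability at most $2p_J\to0$.

\begin{lemma}\label{lem:cross}
If $g_\infty(v_*)\in\K$ for some $v_*>0$, then there is $c_1>0$ such that $P_{10}(Z=1)\ge c_1$ for all $v,v'\in I$ and all large $N$.
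\end{lemma}

\begin{proof}
Choose compact intervals $I_1\subset\operatorname{int}I_2$ around $v_*$, with $I_2\subset(0,\infty)$ and $g_\infty(I_2)\subset\K$. Choose times $u_1<u'<u''<u_2$. By the support theorem and independence, the following has probability at least some $2c_1>0$: both paths lie in $I_1$ on $[u_1,u'']$, with $V_{u'}<V'_{u'}$ and $V_{u''}>V'_{u''}$. Let $\zeta$ be the first meeting after $u'$. Then, with probability at least $2c_1$, we have $\zeta\le u''$ and both paths lie in $I_1$ on $[u_1,\zeta]$. Condition on this last event, which is known at time $\zeta$.

Put $h=k\eps\to0$. With probability tending to one, both paths stay in $I_2$ until $\zeta+2h$. While they do, $\Delta=g_J(V)-g_J(V')$ has bounded drift, and its diffusion coefficient is bounded above and away from zero. Remove this drift by Girsanov's theorem until $\zeta+h$ or the exit from $I_2$, whichever is earlier. This changes probabilities by $O(\sqrt h)$. In the absence of an exit, $\Delta$ is then a time-changed Brownian motion from zero, run for a time at least $ch$.

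The time that Brownian motion needs to make $4k+1$ alternating visits to $3\eps$ and $-3\eps$ has the law of its hitting time of $3\eps+24k\eps$. This time is $O_p(h^2)=o_p(h)$. So $\Delta$ makes these visits before $\zeta+h$ with probability tending to one.

If all blocks are accurate, each visit lies in a marked block with the sign of that visit. There are then at least $4k$ reversals by time $\zeta+h+1/J\le\zeta+2h<u_2$. With probability tending to one, at least $k$ of them are counted. In that case $\tau\le u_2$ and $V_\tau,V'_\tau\in I_2$, so $\bar R\in\K$ for large $N$.
\end{proof}

Define $H_i(t,v)=E^i_{t,v}f(g_J(V_{u_3}))$ and
\[
A(v,v')=E_{10}[Z\,(H_1-H_0)(\tau,V_\tau)] .
\]
This is the effect of the state on the outcome, starting from the same latent variance. Define also the remainder
\[
\Gamma=T-Z\{f(g_J(V_{u_3}))-H_0(\tau,V_\tau)\}+Z\{f(g_J(V'_{u_3}))-H_0(\tau,V'_\tau)\},
\]
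and put $q_N(v,v')=(E_{00}\Gamma^2+E_{10}\Gamma^2)^{1/2}$.

\begin{lemma}\label{lem:decomp}
For large $N$, we have $E_{10}T=A(v,v')+E_{10}\Gamma$ and $|E_{00}\Gamma|\le\delta$. Moreover, $q_N$ is bounded and tends to zero uniformly on compact subsets of $(0,\infty)^2$.
\end{lemma}

\begin{proof}
The Markov property at $\tau$ gives the first identity and $E_{00}\Gamma=E_{00}T$. The bound $|E_{00}T|\le\delta$ was shown in the proof of Theorem~\ref{thm:size}. Clearly $|\Gamma|\le3$.

Two state-0 solutions started at $x<y$ and driven by the same Brownian motion remain ordered. By Gronwall's inequality, their expected difference is at most $e^{C_0}(y-x)$. Thus $H_0(t,\cdot)$ is $2e^{C_0}$-Lipschitz.

Suppose that all blocks are accurate and $\tau=t_j$. Adjacent accurate blocks cannot be marked with opposite signs, because their closures share a point. So block $j-1$ has $|D_{j-1}|\le\eps$. It follows in turn that $|\Delta_{t_{j-1}}|\le2\eps$, $|D_j|\le3\eps$ and $|\Delta_\tau|\le4\eps$. Therefore
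\[
|\Gamma|\le2\eps+2e^{C_0}Z|V_\tau-V'_\tau|\le C\eps\,(1+\sup_tV_t)(1+\sup_tV'_t).
\]
By linear growth, the suprema are bounded in probability, uniformly for $v,v'$ in a compact set. Since $\eps\to0$ and $p_J\to0$, the claim follows.
\end{proof}

Since $\beta_N\to0$, we may prove the power statements under the product law used for Theorem~\ref{thm:size}. Let $\mathcal D$ be the set of pairs with different states. For $n\in\mathcal D$, let $v_n$ and $v'_n$ be the opening variances of its state-1 and state-0 days. The statistic $T$ is bounded and antisymmetric in the two days, so the martingale part of $S_l$ is $O_p(\sqrt N)$ and
\begin{equation}\label{eq:sum}
S_l=\sum_{n\in\mathcal D}\big\{A(v_n,v'_n)+(E_{10}\Gamma)(v_n,v'_n)\big\}+O_p(\sqrt N).
\end{equation}
By tightness of the opening variances and Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:q}
E\sum_{n\in\mathcal D}q_N(v_n,v'_n)^2=o(N).
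\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
By continuity, the coefficients differ at some $(t_*,v_*)$ with $0<t_*<1$. Let $\mathcal L_i=b_i\partial_v+\frac12a_i^2\partial_v^2$. Since $g_\infty'>0$ and $a_i>0$, at least one of $f(x)=x$ and $f(x)=x^2$ satisfies
\[
d_*:=(\mathcal L_1-\mathcal L_0)(f\circ g_\infty)(t_*,v_*)\ne0 .
\]
Assume $d_*>0$; the other case is the same with signs reversed. The functions $\mathcal L_i(f\circ g_\infty)$ are bounded and continuous. Dynkin's formula gives
\[
E^1_{t,v}f(g_\infty(V_u))-E^0_{t,v}f(g_\infty(V_u))=(u-t)(d_*+o(1))
\]
as $(t,u,v)\to(t_*,t_*,v_*)$ with $t<u$. We can therefore fix rational $u_1<u_2<u_3$ and an open interval $U\ni v_*$ such that $H_1-H_0\ge c$ on $[u_1,u_2]\times U$ for all large $J$. Choose $\K\ni g_\infty(v_*)$ with closure inside $g_\infty(U)$. This defines a design, with a fixed index $l$.

For large $N$, if $Z=1$ and all blocks are accurate, then $V_\tau\in U$. Hence $A(v,v')\ge cP_{10}(Z=1)-Cp_J$ for all $v,v'$. Also $|E_{10}\Gamma|\le q_N$. By Lemma~\ref{lem:cross}, Assumption~\ref{ass:power}(c), \eqref{eq:sum} and \eqref{eq:q}, we obtain $S_l\ge cN-o_p(N)$. Since $x_l=O(\sqrt N)$, the test rejects with probability tending to one.
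\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\mathcal I(v)=E^1_{0,v}\int_0^1\{(b_1-b_0)/a\}^2(t,V_t)\,dt$. Write $dW=r\,dB+\sqrt{1-r^2}\,dB^\perp$. The two states differ by a drift $(b_1-b_0)/(a\sqrt{1-r^2})$ in $B^\perp$. By Girsanov's theorem and uniqueness in law, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(P^1_{0,v}\,\|\,P^0_{0,v})\le C\,\mathcal I(v).
\end{equation}
Condition \eqref{eq:local} says that $E[s_n\mathcal I(V_{n,0})]\le C_0\rho_N^2$.

Consider (a), and use the first design. We first bound the remainder. For probability measures $P$ and $P'$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
\[
|E_P\Gamma-E_{P'}\Gamma|^2\le2\,\mathrm{KL}(P\|P')\,(E_P\Gamma^2+E_{P'}\Gamma^2).
\]
Hence $|E_{10}\Gamma|\le\delta+C\sqrt{\mathcal I(v)}\,q_N(v,v')$. By the Cauchy--Schwarz inequality and \eqref{eq:q},
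\begin{equation}\label{eq:rem}
\sum_{n\in\mathcal D}|(E_{10}\Gamma)(v_n,v'_n)|\le N\delta+o_p(N\rho_N).
\end{equation}

Next we bound the main term. By comparison, $H_1\ge H_0$, so $A\ge0$ everywhere. Let $v,v'\in I$, and let $W$ drive the state-1 variance $V$. Using the same $W$, let $U$ be the state-0 solution started at $(\tau,V_\tau)$, and let $\underline V$ be the state-0 solution started at $(0,\min I)$. On $\{Z=1\}$, comparison gives $\underline V\le U\le V$ on $[\tau,1]$, and
\[
A(v,v')=E[Z\{g_J(V_1)-g_J(U_1)\}] .
\]
The process $\underline V$ is positive, and its law does not depend on $N$. Also, $\sup_tV_t$ is uniformly bounded in probability. So there is a compact interval $I'\subset(0,\infty)$ such that the probability that $Z=1$ and $U$ or $V$ leaves $I'$ during $[\tau,1]$ is at most $c_1/4$.

Let $\dot b_t$ and $\dot a_t$ be the difference quotients of $b_0(t,\cdot)$ and $a(t,\cdot)$ between $U_t$ and $V_t$, when $t\ge\tau$ and these are distinct points of $I'$. Set them to zero otherwise. They are uniformly bounded. Let $\mathcal E$ be the stochastic exponential of $\int\dot b\,dt+\int\dot a\,dW$. For a suitable $C$, we have $\sup_t|\log\mathcal E_t|\le C$ except with probability $c_1/4$. If both processes stay in $I'$, variation of constants gives
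\[
V_1-U_1=\int_\tau^1\frac{\mathcal E_1}{\mathcal E_t}\,(b_1-b_0)(t,V_t)\,dt .
\]
By Lemma~\ref{lem:cross}, with probability at least $c_1/2$, we therefore have $Z=1$, $V_1\in I'$ and $V_1-U_1\ge c\rho_N$. Thus $A(v,v')\ge c\rho_N$ on $I\times I$. Combining this with Assumption~\ref{ass:power}(c), \eqref{eq:sum} and \eqref{eq:rem}, we get
\[
S_1\ge(c-o_p(1))N\rho_N-O_p(\sqrt N).
\]
This exceeds $x_1$ with probability tending to one when $\sqrt N\rho_N\to\infty$.

Consider (b). Replace $b_1$ by $b_0$, and keep the conditional law of $(s_n,V_{n,0})$ given the earlier days. The new model is state homogeneous. By the chain rule and \eqref{eq:KL}, the divergence of the given law of all $N$ days from the new law is at most $CN\rho_N^2\to0$. Pinsker's inequality shows that the total variation distance tends to zero. The two values of $\beta_N$ differ by at most three times that distance.
\end{proof}

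\subsection{Proof of Theorem \ref{thm:multi}}

Let $m\in[0,1]^{2kL}$ list a multiplier for each state, round and cell. Let $w_{n,l}(m)$ be the product of the multipliers that day $n$ meets in rounds $1,\dots,l$, with multiplier zero outside $\mathcal Q$. Using regular conditional laws, define for fixed $m$
\[
\nu_{i,l}(h)=\frac1N\sum_{n:\,s_n=i}E[w_{n,l}(m)\,h(F_{n,l},R_{n,l})\mid\G_{n-1}] .
\]
Define $\nu^-_{i,l}$ in the same way, with $w_{n,l-1}(m)\one\{R_{n,l}\in\mathcal Q\}$ in place of $w_{n,l}(m)$. Their empirical versions omit the conditional expectation. A \emph{cell function} is a function of the cell containing $R$, with values in $[-1,1]$.

For fixed $m$ and a fixed cell function, each empirical version differs from its counterpart by an average of bounded martingale differences. The same holds for $N^{-1}\sum_{s_n=i}w_{n,k}(m)O_n-\nu_{i,k}(H_i)$. All summands are $(k+1)$-Lipschitz in the multipliers and cell values, in the maximum norm. A grid of mesh $1/\{N(k+1)\}$ for these parameters has log-cardinality at most $CkL\log N$. By Azuma's inequality and a union bound, all these differences are at most $C\eta_N$, simultaneously, with probability at least $1-1/N$. Work on this event, and take $m$ to be the multipliers chosen by the procedure.

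Let $d_l=\|\nu^-_{1,l}-\nu^-_{0,l}\|$ and $\nu_l=\nu_{1,l}-\nu_{0,l}$. Let $Ne_l$ be the weight removed by balancing in round $l$. Then $e_l$ is the sum of the absolute empirical imbalances of the cells, so
\begin{equation}\label{eq:removed}
e_l\le d_l+C\eta_N .
\end{equation}
The two measures $\nu^-_{i,l}-\nu_{i,l}$ are nonnegative, and their combined mass is at most $e_l+C\eta_N$. Hence
\[
\|\nu_l\|\le2d_l+C\eta_N .
\]
After balancing, the empirical imbalance of every cell is zero. So $|\nu_l(h)|\le C\eta_N$ for every cell function $h$.

Now let $h$ be a function of the latent factor with $|h|\le1$, and suppose that $|h(x)-h(y)|\le\theta$ whenever $x,y\in\mathcal Q^\eps$ and $|x-y|\le2\eps$. Let $z(R)$ be a fixed point of the cell containing $R$. Split $h(F)$ into the cell function $h(z(R))$ and the difference $h(F)-h(z(R))$. The difference is at most $\theta$ in absolute value when $|F-R|\le\eps$. By Assumption~\ref{ass:multi}(b), the remaining set has mass at most $1/N$ under $\nu_{0,l}+\nu_{1,l}$. Therefore
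\begin{equation}\label{eq:contract}
|\nu_l(h)|\le\theta\|\nu_l\|+C\eta_N\le2\theta d_l+C\eta_N .
\end{equation}

For $|\varphi|\le1$, put $\widetilde\varphi=\varphi\one\{R\in\mathcal Q\}$. Assumption~\ref{ass:multi}(a) gives
\[
(\nu^-_{1,l+1}-\nu^-_{0,l+1})(\varphi)=\nu_l(\Pi^0_l\widetilde\varphi)+\nu_{1,l}\big((\Pi^1_l-\Pi^0_l)\widetilde\varphi\big).
\]
By Assumption~\ref{ass:multi}(c), inequality \eqref{eq:contract} applies to the first term. The second is at most $\kappa+2/N$ in absolute value. Thus $d_{l+1}\le2\theta d_l+\kappa+C\eta_N$. Since $d_1\le1$ and $2\theta\le1/2$,
\begin{equation}\label{eq:dl}
d_l\le(2\theta)^{l-1}+2\kappa+C\eta_N .
\end{equation}
Summing \eqref{eq:removed} over $l=2,\dots,k$ proves (c).

Finally, $\widehat A$ is within $C\eta_N$ of $\nu_{1,k}(H_1-H_0)+\nu_k(H_0)$. Apply \eqref{eq:contract} to $H_0$, and use \eqref{eq:dl} and $(2\theta)^k\le1/N$. This gives
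\[
|\widehat A-\nu_{1,k}(H_1-H_0)|\le4\theta\kappa+C\eta_N .
\]
Part (a) follows at once. In case (b), we have $\nu_{1,k}(H_1-H_0)\ge\rho\,\nu_{1,k}(1)-2/N\ge\rho\widehat w-C\eta_N$, which completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y. (2002). Telling from discrete data whether the underlying continuous-time model is a diffusion. \emph{Journal of Finance} 57, 2075--2112.

Azouani, A., Olson, E., and Titi, E. S. (2014). Continuous data assimilation using general interpolant observables. \emph{Journal of Nonlinear Science} 24, 277--304.

Bandi, F. M. and Ren\`o, R. (2018). Nonparametric stochastic volatility. \emph{Econometric Theory} 34, 1207--1255.

Bass, R. F. (1998). \emph{Diffusions and Elliptic Operators}. Springer.

Bibinger, M., Jirak, M., and Vetter, M. (2017). Nonparametric change-point analysis of volatility. \emph{Annals of Statistics} 45, 1542--1578.

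Christgau, A. M., Petersen, L., and Hansen, N. R. (2023). Nonparametric conditional local independence testing. \emph{Annals of Statistics} 51, 2116--2144.

Chun, D. and Kim, D. (2021). State heterogeneity analysis of financial volatility using high-frequency financial data. arXiv:2102.13404.

Corradi, V., Distaso, W., and Fernandes, M. (2012). International market links and volatility transmission. \emph{Journal of Econometrics} 170, 117--141.

Glosten, L. R., Jagannathan, R., and Runkle, D. E. (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{Journal of Finance} 48, 1779--1801.

Hamilton, J. D. and Susmel, R. (1994). Autoregressive conditional heteroskedasticity and changes in regime. \emph{Journal of Econometrics} 64, 307--333.

Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Review of Financial Studies} 6, 327--343.

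Hobson, D. G. (1998). Volatility misspecification, option pricing and superreplication via coupling. \emph{Annals of Applied Probability} 8, 193--205.

Hore, R., Soloff, J. A., Barber, R. F., and Samworth, R. J. (2025). Testing conditional independence under isotonicity. Preprint.

Iacus, S. M., King, G., and Porro, G. (2012). Causal inference without balance checking: coarsened exact matching. \emph{Political Analysis} 20, 1--24.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119, 2249--2276.

Kanaya, S. and Kristensen, D. (2016). Estimation of stochastic volatility models by nonparametric filtering. \emph{Econometric Theory} 32, 861--916.

Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

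Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9, 1141--1164.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics} 194, 220--230.

Krylov, N. V. and Safonov, M. V. (1979). An estimate of the probability that a diffusion process hits a set of positive measure. \emph{Soviet Mathematics Doklady} 20, 253--255.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

Mohr, M. and Neumeyer, N. (2019). Nonparametric volatility change detection. arXiv:1906.02996.

Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{Journal of Econometrics} 45, 7--38.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

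\endgroup
\end{document}
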